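# THE PRICE OF WARRANT: A SHARP THRESHOLD FOR READING DIMENSION FROM A WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local intrinsic dimension is estimated from a *window*, the part of a $d$-dimensional manifold of reach $\tau$ inside a ball of radius $r$ in $\mathbb R^D$. Recent work shows that certifying a reach bound from a window takes exponentially many samples, and that unknown noise prevents the covariance from determining $d$. We determine the cost of the dimension itself. For uniformly sampled windows it has a phase transition at $r/\tau=1/\sqrt2$. Below this value, a spectral readout of finitely many cumulants returns $d$ exactly, with polynomially many samples and in polynomial time. It does so under additive Gaussian noise of unknown covariance, even when the noise is polynomially larger than the window. Above this value, every estimator needs $e^{\Omega(d)}$ samples to distinguish dimension $d$ from $(1+c)d$, even without noise.

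## 1 INTRODUCTION

Estimates of the intrinsic dimension of neural representations (Ansuini et al., 2019) are usually computed from neighbourhoods with far too few points to cover them. Whether such a sample can determine a dimension is an old concern (Eckmann & Ruelle, 1992).

The paper *Output without warrant* (Anonymous, 2027; henceforth OWW) gives two reasons for doubt. Its geometric guarantee for local PCA needs $r/\tau\lesssim d^{-1/2}$, and it shows that certifying a reach bound from the window costs order $2^d$ samples. It also shows that an unknown Gaussian channel can give windows of different dimensions the same covariance. As its Remarks G.1 and H.5 point out, neither result says that the dimension is hard to obtain from the full sample.

We therefore ask what is the weakest reach premise under which a window yields its dimension at polynomial cost, and whether the noise covariance must also be supplied.

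**Below the threshold, dimension is cheap and the noise covariance is not needed.** Most of a high-dimensional window lies next to its boundary, which we call the *rim*. For $r<\tau/\sqrt2$ the rim is positively curved. We show that the error matrix of the optimal denoiser then has a gap at index $d$, and that polynomials of bounded degree nearly attain this error. The moments needed to compute it can be recovered through unknown Gaussian noise.

**Above the threshold, no readout is cheap.** For $r>\tau/\sqrt2$ the volume of a window can split into exponentially many separated pieces. Displacing these pieces independently imitates additional dimensions, until some piece is sampled twice.

### 1.1 Contributions

The main result is the pair of Theorems 3.1 and 3.2. The upper bound rests on three further results: a spectral gap for the mean tangent projector of the rim (§4), concentration of its posteriors at every noise level and a resulting polynomial approximation theorem (§5), and recovery of the latent covariance from higher cumulants (§6). The lower bound uses an explicit product of spheres (§7). Appendix A states the limits of the results, and Appendices B–E contain the proofs.

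## 2 RELATED WORK

**Dimension estimation.** Kim et al. (2019) study minimax rates at fixed dimension as the sample grows. The guarantees of Block et al. (2022) and Grillet & Souto (2022) use sample sizes exponential in $d$. Local PCA needs only polynomially many points per window, over a range of radii limited by curvature and noise (Little et al., 2017; Lim et al., 2024). In Lim et al. and in OWW, the admissible ratio $r/\tau$ shrinks with $d$. Reading dimension from the score of a smoothed density appears in Stanczuk et al. (2024) and Chen et al. (2026), in a small-noise limit. To our knowledge, no earlier result locates the boundary between polynomial and exponential cost.

**Borrowed ideas.** Our readout combines score matching (Hyvärinen, 2005) with contracted fourth cumulants, as used in noisy ICA (Belkin et al., 2013). The evolution of Rayleigh quotients under Gaussian convolution is due to Klartag & Putterman (2021). Chandrasekaran et al. (2026) derive low-degree approximation from localization schemes, including for strongly log-concave laws; see also Bizeul & Klartag (2025). Our laws are not log-concave, and the required control of stochastic localization (Eldan, 2013) has to be proved. That proof uses a pruning step in the spirit of Austin (2020). The curvature algebra and the use of tensor products of spheres are close to Petrunin (2024) and Chodosh & Li (2026). Lemma 4.3 uses the almost-Schur argument of De Lellis & Topping (2012).

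## 3 STATISTICAL IDENTIFICATION THEORY

### 3.1 The observation model

Let $M\subset\mathbb R^D$ be a smooth compact $d$-manifold without boundary, of reach $\tau$. A *window* is a set $W=M\cap\bar B(x,r)$ with $\operatorname{dist}(x,M)\le r/2$. Write $\mathfrak W(d,D,\beta)$ for the class of windows with $r\le\beta\tau$. No bound on third derivatives is imposed.

The analyst knows $x$, $r$ and $\beta$, and observes $n$ independent copies of
$$Z=X+\xi,\qquad X\sim\operatorname{Unif}(W),\qquad \xi\sim\mathcal N(0,\Sigma_\xi).$$
Here $\xi$ is independent of $X$, and $\Sigma_\xi\succeq0$ is arbitrary and unknown. The covariance of $Z$ cannot determine $d$: every window admits a $\Sigma_\xi$ for which it equals $r^2I$.

### 3.2 The threshold

**Theorem 3.1 (Polynomial identification).** *For each $\beta<1/\sqrt2$ there are constants $d_0,C$ and an algorithm with the following property. For all $d\ge d_0$, $W\in\mathfrak W(d,D,\beta)$, $\Sigma_\xi\succeq0$ and $\delta<1/2$, it returns $d$ with probability at least $1-\delta$ provided*
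$$n\ \ge\ \big[D\,(1+\|\Sigma_\xi\|/r^2)\big]^{C}\log(1/\delta).$$
*Its inputs are the sample, $x$, $r$ and $\delta$, and its running time is polynomial in $n$ and $D$.*

**Theorem 3.2 (Exponential lower bound).** *For each $\beta>1/\sqrt2$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $D\ge d^2$ and $1\le j\le cd$. There are a fixed window $W'\in\mathfrak W(d+j,D,\beta)$ and a random window $W_\zeta\in\mathfrak W(d,D,\beta)$, cut out by the same ball, such that*
$$\operatorname{TV}\big(\operatorname{Unif}(W')^{\otimes n},\ \mathbb E_\zeta\operatorname{Unif}(W_\zeta)^{\otimes n}\big)\le e^{-cd}\qquad\text{for all }n\le e^{cd}.$$
*If $\beta>\sqrt3-1$, all the manifolds can be chosen to contain the centre $x$.*

Total variation cannot increase under a common observation channel, so Theorem 3.2 also holds with noise.

**Corollary 3.3 (Sharp threshold).** *Take $D=d^2$ and noise with $\|\Sigma_\xi\|/r^2$ polynomial in $d$. The number of samples needed to distinguish $\mathfrak W(d,D,\beta)$ from $\mathfrak W(d+1,D,\beta)$ with error $1/3$ is $d^{O(1)}$ if $\beta<1/\sqrt2$, and $e^{\Omega(d)}$ if $\beta>1/\sqrt2$.*

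## 4 THE GEOMETRY OF THE RIM

In §§4–6 we translate and rescale so that $x=0$, $r=\beta<1/\sqrt2$ and $\tau\ge1$. Constants $c,C>0$ depend only on $r$, and subscripts indicate further dependence. The dimension $d$ is large. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $M$ and $D$. Eigenvalues are listed in decreasing order.

The rim is $N=M\cap\{|y|=r\}$, with normalised volume $\sigma$. Let $P_y$ and $Q_y$ be the orthogonal projections onto $T_yM$ and $T_yN$. Let $\mathrm{II}$ and $\mathrm{II}^N$ be the second fundamental forms of $M$ and $N$ in $\mathbb R^D$. Put
$$\bar y=\mathbb E_\sigma y,\qquad \rho^2=\mathbb E_\sigma|y-\bar y|^2=r^2-|\bar y|^2,\qquad \eta=2(1-r)^2(1-2r^2)>0 .$$

**Proposition 4.1 (Curvature with a surplus).** *The rim is a connected closed manifold with $\|\mathrm{II}^N\|\le C$. For each $y\in N$ there is a subspace $E_y\subset\mathbb R^D$ of dimension at most $3$ such that, for unit $v\in T_yN$,*
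$$\operatorname{Ric}_N(v,v)\ \ge\ d\Big(\eta+\tfrac34\operatorname{dist}\big(\mathrm{II}^N(v,v),E_y\big)^2\Big)-C .$$
*Moreover $\rho\ge c$ and $c/d\le\|\operatorname{Cov}\sigma\|\le C/d$.*

The squared term will absorb the effect of conditioning on a noisy observation.

**Proposition 4.2 (The mean projector has $d$ large eigenvalues).** *The matrix $\bar Q=\mathbb E_\sigma Q_y$ satisfies*
$$\lambda_d(\bar Q)\ \ge\ \frac{1-r^2}{r^2}\,\rho^2-o(1).$$

Directions beyond the $d$-th will contribute at most about $\rho^2$. The factor $(1-r^2)/r^2$ exceeds one exactly when $r<1/\sqrt2$.

**Lemma 4.3 (From the window to the rim).** *Let $X\sim\operatorname{Unif}(W)$ and $t=d(r^2-|X|^2)/2$. There is a point $X^\flat\in N$, determined by $X$, with $|X-X^\flat|\le Ct/d$ and the following properties.*

*(i) The density of $(X^\flat,t)$ with respect to $\sigma\otimes dt$ is at most $Ce^{-ct}$, and at least $c$ for $0\le t\le1$.*

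*(ii) The law of $(X^\flat,t)$ is within $o(1)$ in total variation of a product law whose first factor is $\sigma$.*

## 5 DENOISING THEORY

Fix a small $\epsilon\in(0,1/10)$. Call $(s,\Gamma_0)$ *admissible* if
$$c\epsilon/d\le s\le C\epsilon/d\qquad\text{and}\qquad\|\Gamma_0-sI\|\le\epsilon s .$$
Let $\Pi$ be the tangent projection at the point of $M$ nearest to $0$. Put $\Lambda=\Pi+L(I-\Pi)$, where $L=L(r,\epsilon)\ge1$ is chosen in Lemma C.1. For independent $U\sim\sigma$, standard Gaussian $G$ and Brownian motion $(B_\theta)$, set
$$Y_\theta=U+\Gamma_0^{1/2}G+\Lambda^{1/2}B_\theta,\qquad \Gamma_\theta=\Gamma_0+\theta\Lambda .$$
Let $\mu_\theta$ be the conditional law of $U$ given $Y_\theta$.

**Theorem 5.1 (Posteriors concentrate at every noise level).** *For each $\theta\ge0$, with probability at least $1-e^{-c_\epsilon d}$, every $1$-Lipschitz function $f$ on $N$ has $\operatorname{Var}_{\mu_\theta}f\le C/d$. At $\theta=0$ the bound improves to $(1+C\sqrt\epsilon)s$.*

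**Theorem 5.2 (Bounded degree suffices).** *There is $K=K(r,\epsilon)$ such that, for each unit vector $e$, some polynomial $p$ of degree at most $K$ satisfies*
$$\mathbb E\big(\mathbb E[\langle e,U\rangle\mid Y_0]-p(Y_0)\big)^2\le\epsilon s .$$

Now let $Y=X+\Gamma_0^{1/2}G$ with $X\sim\operatorname{Unif}(W)$. Define the error matrix $\mathcal E_K$ of the best polynomial denoiser by
$$e^\top\mathcal E_Ke=\min_{\deg p\le K}\mathbb E\big(\langle e,X\rangle-p(Y)\big)^2 .$$

**Corollary 5.3 (A gap at the dimension).**
$$\lambda_d(\mathcal E_K/s)\ge\frac{1-r^2}{r^2}\rho^2-C\sqrt\epsilon,\qquad \lambda_{d+1}(\mathcal E_K/s)\le\rho^2+C\sqrt\epsilon .$$

## 6 A READOUT FOR UNKNOWN NOISE COVARIANCE

Let $m$ be the mean of $Z$ and $\kappa_j$ its cumulant tensors. The mean and the cumulants of order at least three are also those of $X$. Only $\Sigma=\operatorname{Cov}X$ is missing.

**Proposition 6.1 (The latent covariance is observable).** *Define the symmetric matrix*
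$$B_{ab}=-\tfrac12\sum_i(\kappa_4)_{iiab}-\sum_i m_i(\kappa_3)_{iab},$$
*and let $\tilde\Sigma$ be the square root of its positive part. Then $\|\tilde\Sigma-\Sigma\|=o(1/d)$ and $c/d\le\|\tilde\Sigma\|\le C/d$.*

**Definition 6.2 (Cumulant readout).** The parameters are $\epsilon$ and $K\ge2$.

1. Compute $\tilde\Sigma$ and put $s=\epsilon\|\tilde\Sigma\|$.
2. Compute the moments up to order $2K$ of a vector $Y$ with cumulants $m,\ \tilde\Sigma+sI,\ \kappa_3,\dots,\kappa_{2K}$.
3. With $\Phi$ the vector of monomials of degree at most $K$ and $D\Phi$ its Jacobian, form
$$J=\mathbb E[D\Phi(Y)]^\top\,\mathbb E[\Phi(Y)\Phi(Y)^\top]^{-1}\,\mathbb E[D\Phi(Y)].$$
4. Return the number of eigenvalues of $I-sJ$ exceeding $\frac12(1-|m|^2/r^2)$.

The algorithm of Theorem 3.1 applies this rule to the empirical cumulants of $O(\log(1/\delta))$ disjoint batches and takes a majority vote.

## 7 WHY EVERY READOUT FAILS ABOVE THE THRESHOLD

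Let $e_0\in\mathbb R^{k+1}$ be a unit vector and let $\mathbb S$ be the unit sphere centred at $2e_0$. Define
$$M_0=\{g\otimes\omega:\ g\in\mathbb S,\ \omega\in S^{m+1}\},\qquad d=k+m+1 .$$

**Proposition 7.1.** *$M_0$ is an embedded manifold of reach at least $1$.*

Centre a window at $x=q\,e_0\otimes\omega_0$. Write $g_0=\langle g,e_0\rangle$, and let $\phi$ be the angle between $\omega$ and $\omega_0$. Fixing $(g,\phi)$ leaves an $m$-sphere of squared radius
$$F(g_0,\phi)=(4g_0-3)\sin^2\phi .$$
When $m\gg k$, the volume of the window concentrates where $F$ is largest.

**Proposition 7.2 (Symmetry breaking).** *Suppose $q=\sqrt{1+r^2}$ and $1/\sqrt2<r<1$, or $q=1$ and $\sqrt3-1<r<1$. Then every maximiser of $F$ over the window lies on the rim and has $1<g_0<3$.*

The volume is therefore spread around a $(k-1)$-sphere of values of $g$, whose radius does not depend on $d$. An arbitrarily small perturbation breaks it into $e^{\Omega(k)}$ pieces, and Theorem 3.2 follows by displacing them at random.

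## 8 CONCLUSION

A window still needs an outside premise before it yields a dimension, but that premise is mild. A reach exceeding $\sqrt2\,r$ by any fixed factor is enough, whatever the covariance of the Gaussian noise. No smaller multiple of $r$ is enough, even for noiseless data and unlimited computation.

## A SUMMARY: SCOPE OF THE CLAIMS

The constants $K$, $C$ and $d_0$ are not optimised, and we do not claim that the readout is practical. The noise is additive, Gaussian, and applied after the window is selected. The unknown linear distortion also allowed in OWW's Theorem H.2 is not covered.

Uniformity enters the upper bound only through Lemma 4.3. Its proof also works when the log-density is $L_0/r$-Lipschitz, with constants then depending on $L_0$. It does not cover arbitrary bounded densities.

The threshold is sharp for windows whose centre need not lie on $M$. If $x\in M$ is required, our results leave open the interval from $1/\sqrt2\approx0.707$ to $\sqrt3-1\approx0.732$. The endpoint $\beta=1/\sqrt2$ is not treated.

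## B PROOFS FOR SECTION 4

### B.1 Preliminaries

We use three standard facts.

**(F1)** $M$ has reach at least $\tau$ if and only if $|P_y^\perp(y'-y)|\le|y'-y|^2/(2\tau)$ for all $y,y'\in M$ (Federer, 1959, Theorem 4.18). For $\tau=1$ this gives $|\mathrm{II}(v,w)|\le|v||w|$. So parallel unit fields along a unit-speed curve turn at speed at most one.

**(F2)** If $\tau\ge1$, then $d_M(y,y')\le2\arcsin(|y-y'|/2)$ whenever $|y-y'|<2$. The intersection of $M$ with a closed ball of radius less than $1$ is geodesically convex (Boissonnat et al., 2019).

**(F3)** A connected closed $(d-1)$-manifold with $\operatorname{Ric}\ge cd$ has diameter at most $C$. Its $1$-Lipschitz functions satisfy $\Pr(|f-\mathbb Ef|>u)\le2e^{-c'du^2}$ under normalised volume (Bonnet–Myers; Ledoux, 2001).

**Lemma B.1.** *Let $o$ be the point of $M$ nearest to $p$, and let $y\in M$ satisfy $|y-p|\le R<1$. Then $d_M(o,y)\le\arcsin R$ and $\|P_o^\perp P_y\|\le R$.*

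*Proof.* With $a=|p-o|$, (F1) gives $R^2\ge(1-a)|y-o|^2+a^2$. Hence
$$|y-o|^2\le2-(1-a)-\frac{1-R^2}{1-a}\le2-2\sqrt{1-R^2}.$$
Now (F2) gives the first claim, and parallel transport gives the second. □

Take $p=0$. Then $|\Pi v|^2\ge|v|^2/2$ for all vectors $v$ tangent to $W$. The sectional curvatures of $M$ lie in $[-2,1]$, so $\exp_o$ is $C$-Lipschitz on the unit ball, whose image contains $W$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\sup_{y\in N}\langle AG,y\rangle\le C\|A\|\sqrt d\quad\text{for every matrix }A.\tag{1}$$

On $W$, the function $\psi=|y|^2/2$ has Hessian between $1-r$ and $1+r$. Convexity along geodesics from $o$ gives $|\nabla\psi|\ge\psi-r^2/8$. So $|\nabla\psi|\ge c$ where $|y|\ge3r/4$, and the level sets there are smooth spheres.

### B.2 Proof of Proposition 4.1

Write $y=\alpha\nu+z$, where $z=P_y^\perp y$, $\alpha=|\nabla\psi|\ge c$, and $\nu$ is the unit normal of $N$ in $M$. Put $a=|z|$, so that $\alpha^2=r^2-a^2$. Then
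$$\mathrm{II}^N(v,w)=\mathrm{II}(v,w)-\alpha^{-1}\big(\langle v,w\rangle+\langle z,\mathrm{II}(v,w)\rangle\big)\nu ,$$
which is bounded. For orthonormal $v,w\in T_yN$ set
$$m=\tfrac12(\mathrm{II}(v,v)+\mathrm{II}(w,w)),\qquad k=\tfrac12(\mathrm{II}(v,v)-\mathrm{II}(w,w)),\qquad l=\mathrm{II}(v,w).$$
The Gauss equation gives
$$\sec_N(v,w)=|m|^2-|k|^2-|l|^2+\frac{(1+\langle z,m\rangle)^2-\langle z,k\rangle^2-\langle z,l\rangle^2}{r^2-a^2}.$$

Let $m'$ be the component of $m$ orthogonal to $z$, and let $b=|m-m'|\le1$. We have $|m+k\cos\phi+l\sin\phi|\le1$ for every $\phi$. Hence
$$|k|^2,|l|^2\le1-|m|^2,\qquad \langle z,k\rangle^2+\langle z,l\rangle^2\le a^2(1-b)^2 .$$
The numerator in the Gauss equation is thus at least $A=(1-a)(1+a-2ab)\ge(1-r)^2$. Expanding shows that
$$A-(2-3b^2)(\tfrac12-a^2)=(a-b)^2+b^2(\tfrac12-a^2)+2a^2b(1-b)\ge0 .$$
Also $(r^2-a^2)^{-1}-(\frac12-a^2)^{-1}\ge2(1-2r^2)$. Therefore $A/(r^2-a^2)\ge2-3b^2+\eta$, and
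$$\sec_N(v,w)\ge\eta+3|m'|^2 .$$

Let $H$ be the average of $\mathrm{II}(w,w)$ over an orthonormal basis of $T_yN$, and let $E_y=\operatorname{span}(\nu,z,H)$. As $w$ runs over an orthonormal basis of $v^\perp\cap T_yN$, the average of $m'$ equals $\frac12\mathrm{II}^N(v,v)+O(1/d)$ modulo $E_y$. Jensen's inequality gives the Ricci bound. The same argument covers the level sets $|y|=r'\in[3r/4,r]$.

Now (F3) gives $\|\operatorname{Cov}\sigma\|\le C/d$. Integration by parts gives
$$\mathbb E_\sigma\langle\Pi(y-\bar y),-\Delta_Ny\rangle=\mathbb E_\sigma\operatorname{tr}(\Pi Q_y)\ge(d-1)/2 .$$
Since $|\Delta_Ny|\le Cd$, we get $\operatorname{tr}(\Pi\operatorname{Cov}\sigma)\ge c$. As $\Pi$ has rank $d$, both lower bounds follow. □

### B.3 Proof of Proposition 4.2

**Lemma B.2.** *Let $o,y\in M$ with $0<\ell=d_M(o,y)\le\pi/4$, and put $u=P_o(y-o)$. Every vector $V\in\mathbb R(y-o)\oplus(T_oM\cap u^\perp)$ satisfies $|P_y^\perp V|\le|u||V|$.*

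*Proof.* Let $\mathbf n$ be a unit normal at $y$, and let $e\in T_oM\cap u^\perp$ be a unit vector. Since $e\perp y-o$, it suffices to prove
$$\langle\mathbf n,y-o\rangle^2\le|y-o|^2\big(|u|^2-\langle\mathbf n,e\rangle^2\big).\tag{2}$$

Let $\gamma$ be the unit-speed geodesic from $o$ to $y$. Write $\dot\gamma(0)=\iota e+\sqrt{1-\iota^2}\,e'$, with $e'\perp e$ a unit vector. Since $\langle u,\dot\gamma(0)\rangle\ge\int_0^\ell\cos t\,dt$,
$$\sin^2\ell\le(1-\iota^2)|u|^2 .$$

Transport $e,e'$ in parallel along $\gamma$. Put $a(t)=\langle\mathbf n,e'(t)\rangle$ and $\sin\vartheta(t)=\langle\mathbf n,e(t)\rangle$, so that $a(\ell)=\vartheta(\ell)=0$. By (F1),
$$\dot a^2+\dot\vartheta^2\cos^2\vartheta\le|P_\gamma^\perp\mathbf n|^2\le\cos^2\vartheta,$$
and so $\dot a^2+\dot\vartheta^2\le1$. With $\vartheta_0=\vartheta(0)$ this gives $\int\dot a^2\le\ell-\vartheta_0^2/\ell$. Hence
$$\Big|\int_0^\ell a\Big|=\Big|\int_0^\ell t\dot a\Big|\le\ell\sqrt{(\ell^2-\vartheta_0^2)/3},\qquad\Big|\int_0^\ell\sin\vartheta\Big|\le\ell^2/2 .$$

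Put $\Delta^2=\sin^2\ell-\sin^2\vartheta_0$, which is at least $\frac2\pi(\ell^2-\vartheta_0^2)$. We have $\langle\mathbf n,y-o\rangle=\int(\iota\sin\vartheta+\sqrt{1-\iota^2}\,a)$. By Cauchy–Schwarz,
$$\langle\mathbf n,y-o\rangle^2\le\big(\iota^2|u|^2+\Delta^2\big)\Big(\frac{\ell^4}{4|u|^2}+\frac{\pi\ell^2}6\Big).$$
The first factor is at most $|u|^2-\sin^2\vartheta_0$. The second is at most $0.84\ell^2$, because $|u|\ge\sin\ell\ge0.9\ell$. Finally $|y-o|^2\ge4\sin^2(\ell/2)\ge0.94\ell^2$. This proves (2). □

Now let $o$ be the point of $M$ nearest to $\bar y$, and put $w=y-\bar y$. Then $u=P_o(y-o)=P_ow$. By (F3), outside a set of $\sigma$-measure $o(1)$ we have $|w|=\rho+o(1)$ and $|y-o|\ge\rho-o(1)$. At such points Lemma B.1 gives $d_M(o,y)\le\pi/4$, and $c\le|u|\le\rho+o(1)$.

Consider the $(d+1)$-dimensional space of vector fields
$$V(y)=e+a(y-o),\qquad e\in T_oM,\quad a\in\mathbb R,$$
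with the $L^2(\sigma)$ norm. Since $\|V\|^2\ge|e|^2+a^2\rho^2$, the supremum and the Lipschitz constant of $V$ are at most $C\|V\|$. Also $\langle e,u\rangle=\langle e,w\rangle$ has $L^2$ norm $o(|e|)$. Removing the component of $e$ along $u$ and applying Lemma B.2 shows that $\xi=P_yV$ satisfies
$$\|\xi\|^2\ge(1-\rho^2-o(1))\|V\|^2 .\tag{3}$$

Impose the single linear condition $\mathbb E_\sigma\langle\xi,y\rangle=0$. The function $\langle\xi,y\rangle=\alpha\langle\xi,\nu\rangle$ is $C\|V\|$-Lipschitz. So (F3) gives $\|\xi-Q_y\xi\|=o(\|\xi\|)$.

Put $\bar\xi=\mathbb E_\sigma\xi$. The imposed condition reads $\mathbb E_\sigma\langle\xi,w\rangle=-\langle\bar\xi,\bar y\rangle$. The projection of $\xi$ onto the span of $w$ and the constant fields therefore has squared norm
$$|\bar\xi|^2+\langle\bar\xi,\bar y\rangle^2/\rho^2\le|\bar\xi|^2r^2/\rho^2 .$$
That span contains $V$, so the same squared norm is at least $\|\xi\|^4/\|V\|^2$. By (3),
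$$|\bar\xi|^2\ge(\lambda_*-o(1))\|\xi\|^2,\qquad\lambda_*=\rho^2(1-\rho^2)/r^2 .$$
In particular the vectors $\bar\xi$ fill a subspace of dimension at least $d$. For each of them,
$$|\bar\xi|^2=\mathbb E_\sigma\langle\xi,\bar\xi\rangle\le\|\xi\|\Big((\bar\xi^\top\bar Q\bar\xi)^{1/2}+o(|\bar\xi|)\Big).$$
Hence $\bar\xi^\top\bar Q\bar\xi\ge(\lambda_*-o(1))|\bar\xi|^2$. Since $\rho\le r$, the proposition follows. □

### B.4 Proof of Lemma 4.3

Consider a level set $|y|=r'\in[3r/4,r]$ with its normalised volume. Let $A$ be its second fundamental form in $M$ and $h=\operatorname{tr}A$. We have $\|A\|_{\rm HS}\le C\sqrt d$, and the contracted Codazzi equation gives $|\nabla h-\operatorname{div}A|\le Cd$.

Solve $\Delta\varphi=h-\mathbb Eh$ on the level set. Bochner's formula gives $\|\nabla^2\varphi\|_2^2+cd\|\nabla\varphi\|_2^2\le\operatorname{Var}h$. Hence
$$\operatorname{Var}h=-\mathbb E\langle\nabla h,\nabla\varphi\rangle\le C\sqrt d\,\|\nabla^2\varphi\|_2+Cd\,\|\nabla\varphi\|_2\le C\sqrt{d\operatorname{Var}h},$$
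so $\operatorname{Var}h\le Cd$.

Define $X^\flat$ by following the field $\mathbf v=\nabla\psi/|\nabla\psi|^2$ from $X$ to $N$, which takes time $t/d$. The distance bound follows from $|\mathbf v|\le C$ when $|X|\ge3r/4$, and is trivial otherwise. If $\Psi_u$ is the flow of $-\mathbf v$, the density of $(X^\flat,t)$ on its support is proportional to
$$|\nabla\psi(y)|^{-1}\exp\Big(-\int_0^{t/d}\operatorname{div}\mathbf v(\Psi_uy)\,du\Big).\tag{4}$$
The Hessian bounds give $\operatorname{div}\mathbf v\ge cd$ wherever $\mathbf v$ is defined, and $\operatorname{div}\mathbf v\le Cd$ near $N$. This proves (i).

Near $N$ we have $\operatorname{div}\mathbf v=h/|\nabla\psi|+O(1)$. By the bound on $h$ and (F3), this has variance $O(d)$ on each level set. For bounded $t$, the flow distorts the level-set measures by bounded factors. Both factors in (4) therefore have variance $O_t(1/d)$ under $\sigma$. The exponential tail in (i) now gives (ii). □

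## C PROOFS FOR SECTION 5

### C.1 Curvature of a posterior

The measure $\mu_\theta$ has density proportional to $e^{-V}$ on $N$, where $V(y)=\frac12|\Gamma_\theta^{-1/2}(y-Y_\theta)|^2$. Let $\kappa(y)$ be the least eigenvalue of $\operatorname{Ric}_N+\nabla_N^2V$ at $y$.

**Lemma C.1.** *For small $\epsilon$ there are $L\ge1$ and $\lambda>0$, depending on $r$ and $\epsilon$, such that for every $\theta\ge0$, with probability at least $1-e^{-c_\epsilon d}$,*
$$\int e^{\lambda(\kappa_0-\kappa)_+}\,d\mu_\theta\le1+e^{-c_\epsilon d},\qquad\kappa_0=\eta d/4 .\tag{5}$$
*At $\theta=0$ the same holds with $\kappa_0=(1-C\sqrt\epsilon)/s$.*

*Proof.* Put $t=1/(d(s+\theta))$ and $t'=1/(d(s+L\theta))\le t$. Admissibility gives
$$t\Pi/1.1\ \preceq\ \Gamma_\theta^{-1}/d\ \preceq\ (t\Pi+t'I)/0.9 .$$
The vector $\zeta=\Gamma_\theta^{-1}(Y_\theta-U)/d$ is independent of $U$ and has law $\mathcal N(0,\Gamma_\theta^{-1}/d^2)$. At the point $U$,
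$$\nabla_N^2V(v,v)=v^\top\Gamma_\theta^{-1}v-d\langle\zeta,\mathrm{II}^N(v,v)\rangle .$$
By Proposition 4.1 and $|\Pi v|^2\ge1/2$, we get $\kappa(U)/d\ge\eta+t/2.2-\Xi(\zeta)-C/d$, where
$$\Xi(\zeta)=\sup_{|v|=1}\Big[\langle\zeta,\mathrm{II}^N(v,v)\rangle-\tfrac34\operatorname{dist}(\mathrm{II}^N(v,v),E_U)^2\Big].$$

The function $\Xi$ is convex and $C$-Lipschitz, so its Gaussian mean increases with the covariance. To bound that mean, replace $\zeta$ by an independent sum $\zeta_1+\zeta_2$ with covariances $t\Pi/(0.9d)$ and $t'I/(0.9d)$. Completing the square gives
$$\Xi(\zeta_1+\zeta_2)\le\tfrac13|\zeta_1|^2+C|\mathrm{proj}_{E_U}\zeta_1|+\sup_{|v|=1}\langle\zeta_2,\mathrm{II}^N(v,v)\rangle .$$
The map $v\mapsto\mathrm{II}^N(v,v)$ is $C$-Lipschitz on a sphere of dimension less than $d$. Sudakov–Fernique therefore gives $\mathbb E[\Xi\mid U]\le t/2.7+C_1\sqrt{t'}+o(1)$. The conditional mean of our lower bound for $\kappa(U)/d$ is thus at least
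$$\eta+t/12-C_1\sqrt{t'}-o(1).\tag{6}$$

Put $t_1=144C_1^2$. If $t\ge t_1$, then (6) is at least $\eta-o(1)$. Take $\epsilon$ small enough that $ds\le1/(2t_1)$. Then $t<t_1$ forces $t'\le2t_1/L$, and (6) is at least $\eta/2$ once $L$ is large.

At $\theta=0$ we use instead
$$\kappa(U)\ge\frac1{(1+\epsilon)s}-d\sup_{|v|=1}\langle\zeta,\mathrm{II}^N(v,v)\rangle .$$
The subtracted term has mean at most $C\sqrt{d/s}\le C\sqrt\epsilon/s$.

In both cases Gaussian concentration gives $\Pr(\kappa(U)<\kappa_0-ud)\le e^{-c_\epsilon d(1+u)^2}$ for $u\ge0$. For small $\lambda$ it follows that $\mathbb Ee^{\lambda(\kappa_0-\kappa(U))_+}\le1+e^{-c_\epsilon d}$. This expectation is the mean of the integral in (5), and that integral is at least $1$. Markov's inequality finishes the proof. □

### C.2 A transport inequality for short moves

Let $\mu\propto e^{-V}\mathrm{vol}$, and write $\operatorname{Ent}$ for relative entropy with respect to $\mu$. Consider a $W_2$-optimal plan between measures $m_0,m_1$ with bounded densities. View it as a random geodesic $\gamma:[0,1]\to N$, with $\gamma_u\sim m_u$. Displacement convexity with a variable curvature bound (Cordero-Erausquin et al., 2001; Sturm, 2015) states that
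$$\operatorname{Ent}m_u\le(1-u)\operatorname{Ent}m_0+u\operatorname{Ent}m_1-\int_0^1\mathsf g(u,u')\,\mathbb E\big[\kappa(\gamma_{u'})|\dot\gamma|^2\big]\,du',\tag{7}$$
where $\mathsf g(u,u')=\min(u,u')-uu'$.

**Lemma C.2.** *Assume (5). Suppose that all moves of the optimal plan have length at most $\ell_0$, where $\alpha:=\ell_0^2/\lambda\le1$. Then*
$$\kappa_0W_2(m_0,m_1)^2\le(4+2\alpha)(\operatorname{Ent}m_0+\operatorname{Ent}m_1)+o(1).$$

*Proof.* Let $\mathsf E=\sup_u\operatorname{Ent}m_u$, which is finite by (7). The entropy variational inequality and (5) give $\int(\kappa_0-\kappa)_+\,dm_u\le(\mathsf E+o(1))/\lambda$. Hence
$$\mathbb E[\kappa(\gamma_u)|\dot\gamma|^2]\ge\kappa_0W_2^2-\alpha\mathsf E-o(1).$$
We have $\int\mathsf g(u,u')\,du'=u(1-u)/2\le1/8$. So (7) first gives $\mathsf E\le\frac87(\operatorname{Ent}m_0+\operatorname{Ent}m_1)+o(1)$. Now apply (7) at $u=1/2$, where its left side is nonnegative. □

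### C.3 Proof of Theorem 5.1

Lemma C.2 cannot by itself exclude a posterior made of several distant pieces. We exclude this by induction along the observation process.

Distances in this subsection are intrinsic to $N$, and $A^\ell$ is the open $\ell$-neighbourhood of $A$. Call $(\mu,S)$ *$(a,\ell)$-connected* if any two Borel subsets of $S$ of $\mu$-measure at least $e^{-ad}$ are at distance less than $\ell$.

Fix small $\alpha$ and $p_0\le1/2$, depending on $\epsilon$ and specified in Step 5. Define $\ell_0^2=\alpha\lambda$ and $64\ell^2=p_0\ell_0^2$. Choose $a\le\eta\ell^2/50$ so small that $(\sigma,N)$ is $(a,\ell)$-connected, as (F3) permits.

**Step 1: discretisation.** For any $\iota>0$ we can choose $\infty=\theta_0>\dots>\theta_J=\theta$, with $J\le C_\epsilon/\iota$, such that
$$\Theta_j=\Gamma_{\theta_{j+1}}^{-1}-\Gamma_{\theta_j}^{-1}\quad\text{satisfies}\quad0\preceq\Theta_j\preceq\iota dI .$$
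This is because $\int_0^\infty\|\partial_\theta\Gamma_\theta^{-1}\|\,d\theta\le C_\epsilon d$.

The posteriors $\mu^j=\mu_{\theta_j}$ form a martingale starting at $\mu^0=\sigma$. By Bayes' formula,
$$\frac{d\mu^{j+1}}{d\mu^j}(y)\ \propto\ \exp\Big(-\tfrac12(y-U)^\top\Theta_j(y-U)+\langle\Theta_j^{1/2}G_j,y\rangle\Big),$$
with $G_j$ standard Gaussian. By (1) and Gaussian concentration, the exponent oscillates on $N$ by at most $C\sqrt\iota\,d$, with probability at least $1-e^{-d}$.

Take $\iota$ small. Outside an exponentially unlikely event, every $\mu^j$ then satisfies (5), and $\mu^{j+1}\le e^{ad}\mu^j$ for all $j$.

We claim that, apart from further exponentially unlikely events, there are sets $S_j$ such that $\mu^j(N\setminus S_j)$ is exponentially small and $(\mu^j,S_j)$ is $(a,\ell)$-connected. The exponential rate may decrease at each of the boundedly many steps. Start from $S_0=N$. Each step is argued conditionally on $Y_{\theta_j}$, so no measurable choice of sets is needed.

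**Step 2: pruning.** Put $R=e^{ad}/8$. Consider the Borel sets $B\subset S_j$ with
$$\mu^j(B)\le2e^{-ad}\qquad\text{and}\qquad\mu^j(B^\ell\cap S_j)\le R\,\mu^j(B).$$
Each has $\mu^j(B^\ell\cap S_j)\le1/4$, so connectedness forces $\mu^j(B)<e^{-ad}$. The family is closed under increasing unions, so it has a member $B$ that is maximal up to null sets. Put $S_{j+1}=S_j\setminus B$.

Every $A\subset S_{j+1}$ with $0<\mu^j(A)\le e^{-ad}$ satisfies $\mu^j(A^\ell\cap S_{j+1})>R\,\mu^j(A)$. Otherwise $A\cup B$ would belong to the family. So a subset of $S_{j+1}$ of measure at least $e^{-3ad}$ reaches measure $e^{-ad}$ within three enlargements. Hence $(\mu^j,S_{j+1})$ is $(3a,7\ell)$-connected.

**Step 3: the next posterior.** The martingale property and Markov's inequality show that $\mu^{j+1}(N\setminus S_{j+1})$ is exponentially small, outside an exponentially unlikely event. Since $\mu^{j+1}\le e^{ad}\mu^j$, the pair $(\mu,S):=(\mu^{j+1},S_{j+1})$ is $(2a,7\ell)$-connected.

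**Step 4: restoring the radius.** Let $m_0,m_1\le e^{ad}\mu|_S$ be probability measures. Connectedness gives
$$m_0(A)\le m_1(A^{7\ell})+e^{-ad}\quad\text{for every Borel set }A .$$
By Strassen's theorem (1965), some coupling moves more than $7\ell$ with probability at most $e^{-ad}$. Hence $W_2(m_0,m_1)\le8\ell$.

An optimal plan therefore puts mass at most $p_0$ on moves longer than $\ell_0$. Delete those moves and renormalise. The resulting plan is optimal between its own marginals, and Lemma C.2 applies to it.

Take $m_0=\mu(\cdot\mid A)$ and $m_1=\mu(\cdot\mid A')$, where $A,A'\subset S$ have measure at least $e^{-ad}$. We obtain
$$\kappa_0\operatorname{dist}(A,A')^2\le6\log\frac4{\mu(A)\mu(A')}+1 .\tag{8}$$
With $\kappa_0=\eta d/4$ and $a\le\eta\ell^2/50$, this gives $\operatorname{dist}(A,A')<\ell$. The induction is complete.

**Step 5: variances.** Let $(\mu,S)$ be the final pair, and let $\kappa_0$ be any value for which Lemma C.1 gives (5). For a $1$-Lipschitz $f$, put $F=\sqrt{\kappa_0}(f-\mathbb E_\mu f)$.

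Applying (8) to level sets of $f$ gives sub-Gaussian tails about a median, down to exponentially small probabilities. Since $|F|\le C_\epsilon\sqrt d$, the moment $\mathbb E_\mu F^4$ is bounded by an absolute constant. This proves the first assertion of the theorem.

For the second, let $\bar\mu=\mu(\cdot\mid S)$ and $v=\operatorname{Var}_{\bar\mu}F$. Let $g$ be $F$ clipped to $[-T,T]$ and then centred under $\bar\mu$. For $uT\le1/4$, apply Step 4 to $m_\pm=(1\pm ug)\bar\mu$. These measures satisfy
$$\operatorname{Ent}m_\pm\le\tfrac12u^2(1+CuT)v+o(1),\qquad\mathbb E_{m_+}F-\mathbb E_{m_-}F\ge2u(v-C/T).$$
Their densities relative to $\bar\mu$ lie in $[1/2,3/2]$. Deleting mass $p_0$ thus changes the entropies by $O(p_0)$ and the means of $F$ by $O(\sqrt{p_0})$. The difference of the new means is at most $\sqrt{\kappa_0}\,W_2$, so Lemma C.2 gives
$$\big(v-C/T-C\sqrt{p_0}/u\big)_+^2\le(1+\alpha)\big((1+CuT)v+Cp_0/u^2\big)+o(1).$$
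Choose $T$ large, then $u$ small, then $\alpha$ and $p_0$ small. This gives $v\le1+\epsilon$. At $\theta=0$, take $\kappa_0=(1-C\sqrt\epsilon)/s$. □

### C.4 Proof of Theorem 5.2

For a polynomial $p$ of degree at most $k$, put $\|p\|_y^2=\mathbb E\,p(y+\Gamma_0^{1/2}G)^2$. A unit directional derivative has norm at most $\sqrt k$ on such polynomials in standard Gaussian $L^2$. Taylor's formula therefore gives
$$\|p\|_y\le\big(1+|\Gamma_0^{-1/2}(y-y')|\big)^k\,\|p\|_{y'} .\tag{9}$$

Let $\varphi_\theta=\mathbb E[\langle e,U-\bar y\rangle\mid Y_\theta]$, and let $p$ be the $L^2$ projection of $\varphi_0$ onto polynomials in $Y_0$ of degree at most $K$. Suppose that $\|\varphi_0-p\|_2^2>\epsilon s$. Set
$$g=\frac{\varphi_0-p}{\|\varphi_0-p\|_2},\qquad u_\theta=\mathbb E[g\mid Y_\theta],\qquad\mathcal H(\theta)=\mathbb Eu_\theta^2 .$$
Gaussian hypercontractivity and (9) give $\|g\|_4\le d^{C_K}$. We prove incompatible lower and upper bounds on $\mathcal H$.

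**Evolution equations.** Differentiate in the coordinates $\Lambda^{-1/2}Y_\theta$, in which the added noise is standard. Let $e^{-\mathcal V}$ be the density of this vector. Put $\mathcal L=\Delta-\nabla\mathcal V\cdot\nabla$ and $\mathcal I=\mathbb E|\nabla u_\theta|^2$.

We have $\partial_\theta u=\frac12\Delta u-\nabla\mathcal V\cdot\nabla u$. Integration by parts and Bochner's formula give the identities of Klartag & Putterman (2021, §2):
$$\mathcal H'=-\mathcal I,\qquad\mathcal I'=-\mathbb E(\mathcal Lu)^2-\mathbb E\,\nabla^2\mathcal V(\nabla u,\nabla u).\tag{10}$$
These do not require log-concavity here. The density is a Gaussian mixture over a compact set, and all derivatives of $u$ and $\mathcal V$ grow at most polynomially, so no boundary terms arise.

Put $\mathcal C_\theta=\operatorname{Cov}\mu_\theta$. The total noise covariance in these coordinates lies between $\theta I$ and $(\theta+2s)I$. Differentiating the mixture density twice gives
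$$\nabla^2\mathcal V\succeq\Big(\frac1\theta-\frac{2s+\|\mathcal C_\theta\|}{\theta^2}\Big)I .\tag{11}$$

**Initial bound.** The gradient of $\varphi_\theta$ is $\Lambda^{1/2}\Gamma_\theta^{-1}\mathcal C_\theta e$. By Theorem 5.1 its $L^2$ norm is at most $C_\epsilon$. The first identity in (10), applied to $\varphi_\theta$, gives $\|\varphi_0-\varphi_\theta\|_2^2\le C_\epsilon\theta$. Hence
$$\sqrt{\epsilon s}\le\mathbb E[g\varphi_0]\le\mathbb E[u_\theta\varphi_\theta]+\sqrt{C_\epsilon\theta}\le C\sqrt{\mathcal H(\theta)/d}+\sqrt{C_\epsilon\theta}.$$
So $\mathcal H\ge c_\epsilon$ on $[0,\theta_*]$ for some $\theta_*=c_\epsilon s$. Since $\int\mathcal I\le1$, some $\theta_1\in[\theta_*/2,\theta_*]$ has $\theta_1\mathcal I(\theta_1)\le2$.

**Slow decay.** By (11), the conditional covariance of $\Lambda^{-1/2}Y_0$ given $Y_\theta$, which equals $\theta I-\theta^2\nabla^2\mathcal V$, is always at most $2I$. Also $\nabla u_\theta=\theta^{-1}\operatorname{Cov}(g,\Lambda^{-1/2}Y_0\mid Y_\theta)$. Thus
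$$|\nabla u_\theta|^2\le2\theta^{-2}\,\mathbb E[g^2\mid Y_\theta].$$
By the bound on $\|g\|_4$, the exceptional event of Theorem 5.1 contributes at most $e^{-c_\epsilon d}$ to the upper bound on $\mathcal I'$ for $\theta\ge\theta_1$. Using $\mathcal I^2\le\mathcal H\,\mathbb E(\mathcal Lu)^2$, we find that $\mathcal F=\theta\mathcal I/\mathcal H$ satisfies
$$\mathcal F'\le C_\epsilon s\,\theta^{-2}\mathcal F+\theta e^{-c_\epsilon d}/\mathcal H .$$

Fix any $b>0$ and take $d$ large. As long as $\theta\le d^b$ and $\mathcal H\ge e^{-\sqrt d}$, Gronwall's inequality gives $\mathcal F\le C_*$. The constant $C_*$ depends on $r$ and $\epsilon$, but not on $K$ or $b$. Integrating $(\log\mathcal H)'=-\mathcal F/\theta$ gives
$$\mathcal H(\theta)\ge c_\epsilon(d\theta)^{-C_*}.\tag{12}$$
This bound keeps $\mathcal H$ above $e^{-\sqrt d}$, so it holds on all of $[\theta_1,d^b]$.

**Fast decay.** Let $|h|\le1$, and put $\mathcal Ph(y)=\mathbb E\,h(y+\Lambda^{1/2}B_\theta)$. Then $\mathbb E[u_\theta h(Y_\theta)]=\mathbb E[g\,\mathcal Ph(Y_0)]$.

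By Mehler's formula, $\mathcal P$ maps the $k$-th Hermite space of $\mathcal N(0,\Gamma_\theta)$ into that of $\mathcal N(0,\Gamma_0)$, with norm at most $(2s/\theta)^{k/2}$. By (9) with $y'=0$, the $k$-th Hermite component of $\mathcal Ph$ has norm at most $(C/\theta)^{k/2}$ under the law of $Y_0$.

The components with $k\le K$ are orthogonal to $g$. So for $\theta\ge4C$ we have $\|u_\theta\|_1\le2(C/\theta)^{(K+1)/2}$. Therefore
$$\mathcal H(\theta)\le\|u_\theta\|_1^{2/3}\|u_\theta\|_4^{4/3}\le d^{C_K}\theta^{-(K+1)/3}.$$
Choose $K$ with $K+1>3C_*$, and then choose $b$ large. At $\theta=d^b$ this contradicts (12). □

### C.5 Proof of Corollary 5.3

We first prove the two bounds for the Bayes error $\mathcal E=\mathbb E\operatorname{Cov}\mu_0$. For a unit vector $e$, put $f=\langle e,\cdot\rangle$ and $\varphi=\mathbb E[f(U)\mid Y_0]$.

**Large eigenvalues.** Integration by parts on $N$ along $\nabla f=Q_ye$ gives
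$$e^\top\bar Qe=-\mathbb E\Big[(f(U)-\varphi)\big(\Delta_Nf(U)+\langle\Gamma_0^{-1/2}G,Q_Ue\rangle\big)\Big].$$
By Bochner's formula, $\mathbb E(\Delta_Nf)^2\le Cd$. The second factor therefore has second moment at most $(e^\top\bar Qe+C\epsilon)/s$. Cauchy–Schwarz gives $\mathcal E/s\succeq\bar Q-C\epsilon I$, and Proposition 4.2 applies.

**Small eigenvalues.** Let $o$ be the point of $M$ nearest to $\bar y$, and take $e\perp T_oM$. Put $\rho_1=\rho+d^{-1/4}$. By Lemma B.1 and (F2), $f$ is $\rho_1$-Lipschitz on $N\cap\bar B(\bar y,\rho_1)$ for the metric of $N$. By (F3), this set has measure at least $1-2e^{-c\sqrt d}$.

Apply Theorem 5.1 to a $\rho_1$-Lipschitz extension of $f$ from this set to $N$. It gives $e^\top\mathcal Ee\le(\rho^2+C\sqrt\epsilon)s$ on a subspace of codimension $d$.

**Transfer to the window.** By Lemma 4.3, $X^\flat$ has a density $w\in[c,C]$ with respect to $\sigma$, and $\|w-1\|_4=o(1)$. Given $X^\flat$, the variable $t$ has a uniform exponential tail. Also $|\Gamma_0^{-1/2}(X-X^\flat)|\le C_\epsilon t/\sqrt d$. Applying (9) in both directions gives
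$$\|f(X)-p(Y)\|_2=(1+o(1))\Big(\mathbb E\big[w(U)(f(U)-p(Y_0))^2\big]\Big)^{1/2}+o(\sqrt s),$$
uniformly over polynomials $p$ of degree at most $K$.

By (F3), $\|f(U)-\varphi\|_4\le C/\sqrt d$. Moreover $f(U)-\varphi$ is orthogonal to $\varphi-p$. Hence
$$\mathbb E[w(f-p)^2]=e^\top\mathcal Ee+\mathbb E[w(\varphi-p)^2]+o(s)+o(\sqrt s)\|\varphi-p\|_2 .$$
Minimise over $p$. The bound $w\ge c$ gives a minimum of at least $e^\top\mathcal Ee-o(s)$. Theorem 5.2 gives a minimum of at most $e^\top\mathcal Ee+C\epsilon s$. So $\|\mathcal E_K-\mathcal E\|\le C\epsilon s$, and the corollary follows. □

## D PROOFS FOR SECTION 6

### D.1 Proof of Proposition 6.1

For a unit vector $e$, expanding in cumulants gives
$$\operatorname{Cov}\big(|X|^2,\langle e,X-m\rangle^2\big)=2e^\top(\Sigma^2-B)e .$$
The left side equals $-2d^{-2}\operatorname{Cov}\big(t,\,d\langle e,X-m\rangle^2\big)$.

By Lemma 4.3 and (F3), the variables $t$ and $\sqrt d\,\langle e,X^\flat-\bar y\rangle$ have bounded moments of every fixed order. Their joint law is within $o(1)$ in total variation of one under which they are independent and $X^\flat\sim\sigma$. Also $\sqrt d\,|X-X^\flat|\le Ct/\sqrt d$. Uniformly in $e$, we conclude that
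$$|m-\bar y|=o(d^{-1/2}),\qquad\|\Sigma-\operatorname{Cov}\sigma\|=o(1/d),\qquad\|B-\Sigma^2\|=o(d^{-2}).$$

Since $\Sigma^2\succeq0$, replacing $B$ by its positive part at most doubles the last error. For positive semidefinite matrices, $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$. So $\|\tilde\Sigma-\Sigma\|=o(1/d)$. The bounds on $\|\tilde\Sigma\|$ follow from Proposition 4.1. □

### D.2 Proof of Theorem 3.1

**Population cumulants.** Put $\Gamma_0=sI+\tilde\Sigma-\Sigma$. By Proposition 6.1, $(s,\Gamma_0)$ is admissible. The cumulants in Step 2 of Definition 6.2 are exactly those of $Y=X+\Gamma_0^{1/2}G$, whatever $\Sigma_\xi$ is.

By construction,
$$e^\top Je=\max_{\deg p\le K}\big\{2\,\mathbb E\,\partial_ep(Y)-\mathbb E\,p(Y)^2\big\}.$$
Gaussian integration by parts gives $\mathbb E\,\partial_ep(Y)=\mathbb E[p(Y)\langle\Gamma_0^{-1}e,Y-X\rangle]$. Completing the square, and absorbing the term linear in $Y$ into $p$, yields
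$$J=\Gamma_0^{-1}-\Gamma_0^{-1}\mathcal E_K\Gamma_0^{-1}.$$
Since $0\preceq\mathcal E_K\preceq\Gamma_0$, it follows that $\|I-sJ-\mathcal E_K/s\|\le C\epsilon$.

The threshold in Step 4 equals $\rho^2/(2r^2)+o(1)$. Up to $o(1)$, this is the midpoint of $\rho^2$ and $\rho^2(1-r^2)/r^2$. Those two numbers differ by $\rho^2(1-2r^2)/r^2\ge c$.

Fix $\epsilon=\epsilon(r)$ small, and take $K$ from Theorem 5.2. By Corollary 5.3, exactly $d$ eigenvalues of $I-sJ$ exceed the threshold. Every eigenvalue is at distance at least $c$ from it.

**Empirical cumulants.** By (9), $\mathbb E\,p(Y)^2\ge D^{-C}\|p\|_0^2$ whenever $\deg p\le K$. Because $s\ge c/D$, the change of basis between monomials and Hermite polynomials of these degrees has norm and inverse norm at most $D^C$. So the least eigenvalue of $\mathbb E[\Phi\Phi^\top]$ is at least $D^{-C}$.

The other operations in Definition 6.2 are fixed-degree polynomials, an operator norm, a positive part and a matrix square root. Each is Hölder continuous, with constants polynomial in $D$. It therefore suffices to estimate the cumulants of order at most $2K$ to entrywise accuracy $D^{-C}$.

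Chebyshev's inequality and a union bound achieve this with probability $0.9$ from $[D(1+\|\Sigma_\xi\|)]^C$ samples. A majority vote over $O(\log(1/\delta))$ batches gives confidence $1-\delta$. All arrays have $D^{O(K)}$ entries, and inverse-polynomial numerical accuracy suffices. The running time is therefore polynomial. □

## E PROOFS FOR SECTION 7

### E.1 Proof of Proposition 7.1

For $g\in\mathbb S$ we have $g_0\in[1,3]$ and $|g|^2=4g_0-3$. Let $\mathbf n=g-2e_0$ be the unit normal of $\mathbb S$ at $g$.

Take $y=g\otimes\omega$ and $y'=g'\otimes\omega'$ in $M_0$, and put
$$u=1-\langle\omega,\omega'\rangle\in[0,2],\qquad\delta=\tfrac12|g-g'|^2,\qquad A=\langle g,g'\rangle,\qquad p=\langle g',\mathbf n\rangle .$$
These satisfy
$$A\ge2g_0-|g|\ge1,\qquad A-p=2g_0'\ge2,\qquad\delta+p=\langle g,\mathbf n\rangle\ge-1 .$$
Also $\frac12|y-y'|^2=\delta+uA\ge\delta+u$, so $M_0$ is embedded.

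The normal space at $y$ is $\mathbb R(\mathbf n\otimes\omega)\oplus(g^\perp\otimes\omega^\perp)$. The component of $g'$ orthogonal to $g$ has squared length at most $2\delta$. Hence
$$|P_y^\perp(y'-y)|^2\le(\delta+up)^2+2\delta u(2-u).$$
On the other hand,
$$(\delta+uA)^2-(\delta+up)^2=u(A-p)\big[(2-u)\delta+u(\delta+p+A)\big]\ge2\delta u(2-u).$$
So $|P_y^\perp(y'-y)|\le\frac12|y-y'|^2$, and (F1) applies. □

The bound is stable under perturbation. The tangent vector $P_y(y'-y)$ has $g$-component $\mathrm{proj}_{\mathbf n^\perp}((1-u)g'-g)$. This differs from $g'-g$ by at most $\delta+3u\le\frac32|y-y'|^2$. Taylor's formula and (F1) give the following.

**Lemma E.1.** *If a smooth vector-valued map $\Psi$ on $\mathbb R^{k+1}$ has $\|D\Psi\|,\|D^2\Psi\|\le\iota$, then the graph $\{(g\otimes\omega,\Psi(g))\}$ has reach at least $1/(1+C\iota)$, with $C$ absolute.*

### E.2 Proof of Proposition 7.2

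The window is described by
$$|y-x|^2=4g_0-3+q^2-2qg_0\cos\phi\le r^2 .$$
This is a compact region $\Omega$ of the $(g_0,\phi)$ plane that does not depend on $k$ or $m$. On $\Omega$ we have $\phi<\pi/2$, and $g_0<3$ because $|g|\le q+r<3$. Since $F$ increases with $\phi$, its maximisers lie on the rim.

Along the rim, $\cos\phi=(4g_0-3+q^2-r^2)/(2qg_0)$. Differentiating gives
$$\frac{d\log F}{dg_0}\Big|_{g_0=1}=\begin{cases}4-2/r^2,&q^2=1+r^2,\\[3pt]4-2\,\dfrac{1-r^4/4}{r^2-r^4/4},&q=1.\end{cases}$$
These are positive for $r>1/\sqrt2$ and $r>\sqrt3-1$ respectively. So no maximiser has $g_0=1$. □

### E.3 Proof of Theorem 3.2

Choose $r<\beta$ and $q$ as in Proposition 7.2, taking $q=1$ when $\beta>\sqrt3-1$. Constants now depend only on $\beta$.

**Cells.** Fix a maximiser $(g_*,\phi_*)$ of $F$ on $\Omega$. Choose $b>0$ so that the $(k-1)$-sphere $\{g\in\mathbb S:g_0=g_*\}$ has radius at least $16b$, and every maximiser has $|g-e_0|\ge8b$. Both conditions involve only $g_0$, so $b$ does not depend on $k$.

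For large $k$, a maximal packing gives points $p_1,\dots,p_J$ on this sphere, at mutual distances at least $8b$, with $J\ge e^{k/2}$. Put $p_0=e_0$. The *cells* are the sets $\{|g-p_i|\le2b\}$ for $1\le i\le J$.

**The manifolds.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,b]$ and to $0$ on $[2b,\infty)$. Let $\zeta_1,\dots,\zeta_J$ be independent and uniform in the ball $\mathbb B\subset\mathbb R^j$ of radius $\epsilon$. Define
$$\varphi(g)=\epsilon\Big(1-\sum_{i=0}^J\chi(|g-p_i|)\Big),\qquad z_\zeta(g)=\sum_{i=1}^J\chi(|g-p_i|/2)\,\zeta_i .$$
Thus $z_\zeta=\zeta_i$ on cell $i$.

Let $M_1$ be the graph of $\varphi$ over $M_0$, and let $M_\zeta$ be the graph of $(\varphi,z_\zeta,0)$. Let $M'=M_1\times\mathbb F$, where $\mathbb F\subset\mathbb R^{j+1}$ is a smooth closed hypersurface of reach at least $1$ that agrees with $\mathbb R^j\times\{0\}$ in the unit ball. A large dilate of any closed hypersurface containing a flat disc about the origin will do.

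The bumps in each sum have disjoint interiors of their supports. So the first two derivatives of $\varphi$ and $z_\zeta$ are at most $C\epsilon$. By Lemma E.1 we can fix $\epsilon<r$ so that all these manifolds have reach at least $r/\beta$. We also take $\epsilon$ small enough that the Jacobians of the graphs over $M_0$, which depend only on $g$, lie in $[1,2^k]$.

Let $W_\zeta$ and $W'$ be the windows of radius $r$ about $(x,0)$. Every manifold contains $(e_0\otimes\omega_0,0)$, which is at distance $q-1\le r/2$ from the centre. The ambient dimension is $(k+1)(m+2)+j+2\le d^2$. So the windows belong to the stated classes.

**Volumes.** Let $v(a)$ be the volume of the part of $M_1$ that lies over one cell and within distance $\sqrt{r^2-a^2}$ of the centre. By symmetry it is the same for all cells.

The volume element of $M_0$ is $F^{m/2}|g|\,dg\,d\phi\,d\mathrm{vol}_{S^m}$. Put $F_*=\max_\Omega F$ and $\mathcal Z=|S^k||S^m|F_*^{m/2}$.

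Choose $\phi_0>0$ smaller than the $\phi$-coordinate of every maximiser. Let $\mathcal R$ be the part of the window of $M_0$ on which
$$|g-e_0|\le2b,\qquad\text{or}\qquad|y-x|^2\le r^2-\epsilon^2,\qquad\text{or}\qquad\phi\le\phi_0 .$$
It corresponds to a closed subset of $\Omega$ containing no maximiser. So $F\le F_*e^{-2\gamma}$ on $\mathcal R$ for some $\gamma>0$, and
$$V_0:=2^k\operatorname{vol}\mathcal R\le C2^ke^{-\gamma m}\mathcal Z .$$

Next restrict $g$ to a small fixed ball about $p_1$, where $\varphi=0$, and restrict $\phi$ to a small fixed interval just below $\phi_*$. This gives $v(0)\ge c^ke^{-\gamma m/2}\mathcal Z$. Take $k=\lfloor c_1d\rfloor$ with $c_1$ small. Then $V_0\le v(0)/2$ for large $d$.

For small $a$, the map $\phi\mapsto(1-Ca^2)\phi$ lowers $|y-x|^2$ by at least $a^2$ wherever $\phi\ge\phi_0$. By concavity of the sine, it multiplies volume by at least $(1-Ca^2)^{m+1}$. Hence
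$$v(a)\ge e^{-Ca^2d}\,(v(0)-V_0)\ge\tfrac12e^{-Ca^2d}\,v(0).$$
Put $\bar v=\mathbb E\,v(|\zeta_1|)\ge(a/\epsilon)^jv(a)$. Choose $a<\epsilon$ small, and then require $j\le cd$ with $c$ small. We obtain
$$\bar v\ge J^{-1/2}v(0),\qquad\epsilon^{-j}\le J^{1/4}.\tag{13}$$

**Comparison of the two experiments.** Let $\mathcal G\subset W'$ consist of the points that lie over a cell and whose $\mathbb R^j$-coordinate is in $\mathbb B$. Its volume is $|\mathbb B|J\bar v$, shared equally among the cells. The rest of $W'$ lies over $\mathcal R$, so it has volume at most $\epsilon^{-j}|\mathbb B|V_0$.

Let $\mathcal A$ be the event that all $n$ points lie in $\mathcal G$, over distinct cells. By (13),
$$\operatorname{Unif}(W')^{\otimes n}(\mathcal A)\ge1-nJ^{-1/4}-n^2/J .$$

Take a tuple in $\mathcal A$, with cells $i_1,\dots,i_n$ and $\mathbb R^j$-coordinates $z_1,\dots,z_n$. Over cell $i$, the manifold $M_\zeta$ is the slice $M_1\times\{\zeta_i\}$. With respect to $\mathrm{vol}_{M'}^{\otimes n}$, the density of the mixture at this tuple is therefore
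$$|\mathbb B|^{-n}\,\mathbb E\big[\operatorname{vol}(W_\zeta)^{-n}\ \big|\ \zeta_{i_1}=z_1,\dots,\zeta_{i_n}=z_n\big].$$
The part of $W_\zeta$ outside the cells lies over $\mathcal R$, so $\operatorname{vol}(W_\zeta)\le\sum_iv(|\zeta_i|)+V_0$. Its conditional mean is at most $J\bar v+(n+1)v(0)$. By Jensen's inequality and (13), the density is at least
$$(1-2n^2J^{-1/2})\,(|\mathbb B|J\bar v)^{-n}\ \ge\ (1-2n^2J^{-1/2})\operatorname{vol}(W')^{-n}$$
whenever $2n^2\le J^{1/2}$.

The total variation distance is thus at most $2n^2J^{-1/2}+nJ^{-1/4}+n^2/J$. Since $J\ge e^{k/2}$ and $k=\lfloor c_1d\rfloor$, this is at most $e^{-cd}$ for all $n\le e^{cd}$, once $c$ is small enough. □
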